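# On the Price of Oblivious Linear Compression with Applications to Random Sections and Hard Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random matrix compresses data without using any knowledge of their domain. This paper determines the cost of that ignorance when the goal is to keep large-margin distributions linearly separable. Let the domain be a union of $t$ polytopes with $N$ vertices in total, and suppose that some matrix with $m\ge t\ln t$ rows keeps every distribution of margin $\gamma$ separable. We show that a sub-Gaussian matrix with $O(m\ln^2m+\ln N)$ rows then does the same, and nearly preserves the margins as well. The bound involves neither the ambient dimension, nor the radius of the domain, nor the margin. It is optimal: there are domains on which every oblivious ensemble needs $\Omega(m\ln^2m)$ rows. As applications, we (i) show that the codimension at which a random section of a polytope matches its best section of codimension $m$ is, in the worst case, between $m\ln m$ and $m\ln^2m+\ln N$ up to constants; and (ii) compare random matrices with nonlinear feature maps for hard-SVM.

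## 1 Introduction

Random projection is the standard way to shorten feature vectors before training a linear classifier [2]. McVay, Liu and Narayanan [15] asked how far data can be compressed if the entire data-generating distribution, and not just a sample, is to stay linearly separable. They showed that it suffices to preserve inner products to within the squared margin. For a domain of radius $R$ and Gaussian width $\omega$, and margin $\gamma$, a random matrix achieves this with about $R^2\omega^2/\gamma^4$ rows.

A guarantee of this kind does not say whether a random matrix is a good choice for the domain at hand. A designer who knows the domain could select features, hash them, or search over all matrices. If the domain is a long segment, one row is enough, while the bound above is arbitrarily large. We therefore ask for a direct comparison: if the best matrix for a domain has $m$ rows, how many rows does a random matrix need? For unions of a moderate number of polytopes, we prove that the worst-case answer is of order $m\ln^2m$, plus the logarithm of the number of vertices.

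Earlier work falls into two groups. The first gives sufficient compression lengths in terms of rank [18] or Gaussian width [3, 10], without comparing them to the optimum. The second compares random and optimal sections of convex bodies. For general bodies, the comparison loses a power of the ratio between dimension and codimension [6, 14]. Precise results are known for special families, such as ellipsoids and their $\ell_p$ analogues [8, 9]. The closest result is due to Milman and Szarek [16]; see also [1, Section 5]. It gives a length of order $k\ln^6k$ for a polytope that has at most $e^k$ vertices and is covered by $e^k$ balls of radius $\gamma$. Together with a volume estimate, it yields a comparison for convex domains with $k\approx m\ln(R/\gamma)+\ln N$.

Our results differ from these in two ways. First, the competing matrix is only assumed to preserve separability on a nonconvex domain. It may shrink margins arbitrarily, and it need not give a small section of the convex hull. Second, we prove a matching lower bound by constructing matrices that beat every oblivious ensemble by the full factor $\ln^2m$.

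Section 2 states the problem and the main results. Section 3 treats a single polytope, and Section 4 treats nonlinear feature maps and hard-SVM. The proofs are in Section 5, with three lemmas deferred to the appendix.

## 2 Problem setup and main results

A *domain* is a nonempty compact set $\mathcal D\subset\mathbb R^n$. A distribution $\mu$ on $\mathcal D\times\{\pm1\}$ *has margin* $\gamma>0$ if there are a unit vector $u$ and a number $b$ with
$$\mathbb P_{(\mathsf x,\mathsf y)\sim\mu}\left[\mathsf y(\langle u,\mathsf x\rangle+b)\ge\gamma\right]=1.$$
It *remains separable* under a matrix $Q$ if the law of $(Q\mathsf x,\mathsf y)$ has some positive margin.

**Definition 1 (Separability-preserving matrix).** A matrix is *$\gamma$-preserving* on $\mathcal D$ if every distribution on $\mathcal D\times\{\pm1\}$ with margin $\gamma$ remains separable under it.

Write $B$ for the Euclidean unit ball, and put
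$$\mathcal H=\operatorname{conv}\mathcal D,\qquad K=\mathcal H-\mathcal H .$$
The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. The letters $C,c$ denote positive absolute constants. A random matrix is *$\kappa$-sub-Gaussian* if its rows are independent and isotropic, with sub-Gaussian norm at most $\kappa$.

**Theorem 1.** *Let $\mathcal D$ be a union of $t$ polytopes with $N$ vertices in total. Suppose that some matrix with $m\ge1$ rows is $\gamma$-preserving on $\mathcal D$, and put $k=m+t\ln t$. Let $\theta,\varepsilon\in(0,1)$, and let $A$ be a $\kappa$-sub-Gaussian $M\times n$ matrix with*
$$M\ge C\kappa^4\theta^{-2}\left(k\ln^2(2k)+\ln(2N/\varepsilon)\right).\tag{1}$$
*Then, with probability at least $1-\varepsilon$, the matrix $Q=A/\sqrt M$ satisfies*
$$\big|\|Qz\|-\|z\|\big|\le\theta\max\{\|z\|,\gamma\}\qquad\text{for all }z\in K.\tag{2}$$
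*On this event, every distribution on $\mathcal D\times\{\pm1\}$ with margin $\gamma'\ge\gamma$ has margin $(1-\theta)\gamma'$ after compression.*

Thus the mere existence of a short matrix that preserves separability forces a slightly longer random matrix to preserve geometry. This is a converse to the implication studied in [15]. The next theorem shows that the factor $\ln^2m$ is necessary for every ensemble that is chosen without knowing the domain.

**Theorem 2.** *For infinitely many $m$ there are a domain $\mathcal D\subset\mathbb R^n$ and a number $\gamma>0$ such that:*

1. *$\mathcal D$ is a union of at most $2m^{1/4}$ polytopes with at most $e^m$ vertices in total;*
2. *some matrix with $m$ rows is $\gamma$-preserving on $\mathcal D$;*
3. *for every random $M\times n$ matrix with $M\le cm\ln^2m$, whatever its law, some rotated copy of $\mathcal D$ supports a distribution of margin $\gamma$ that remains separable with probability at most $e^{-cm}$.*

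Properties 1 and 2 are invariant under rotations. By Theorem 1, $O(m\ln^2m)$ Gaussian rows suffice on each rotated copy, so the two theorems match up to a constant factor.

The proof of Theorem 1 goes through a count of the linear functions that vary only a little on $\mathcal D$. Let
$$K^\circ=\{u:\langle u,z\rangle\le1\text{ for all }z\in K\}.$$
Then $u\in\lambda K^\circ$ means that $\langle u,\cdot\rangle$ has oscillation at most $\lambda$ on $\mathcal D$.

**Definition 2 (Local complexity).** For a set $U$ and a symmetric convex set $V$, let $P(U,V)$ be the largest size of a subset of $U$ whose pairwise differences lie outside $V$. For $k\ge1$, the domain $\mathcal D$ has *local complexity at most $k$ at scale $\lambda$* if
$$P(B\cap8\lambda K^\circ,\lambda K^\circ)\le e^k.$$

**Proposition 1 (From separability to local complexity).** *Under the hypotheses of Theorem 1, $\mathcal D$ has local complexity at most $C(m+t\ln t)$ at scale $100\gamma$.*

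**Proposition 2 (From local complexity to width).** *If $\mathcal H$ is the convex hull of at most $N$ points and $\mathcal D$ has local complexity at most $k$ at scale $\lambda$, then*
$$\omega(K\cap\lambda B)\le C\lambda\left(\sqrt k\,\ln(2k)+\sqrt{\ln(2N)}\right).$$

The difficulty in Proposition 1 is that a compressed classifier only has to get signs right, so its size can differ enormously from one polytope to the next. We show that on each polytope a multiple of it approximates the original linear function. We then count the possible multiples algebraically. Proposition 2 is a tool of the Milman–Szarek type [16], and we prove the form that we need.

## 3 Bounds on random sections of a single polytope

For an origin-symmetric polytope $\mathcal P$, the *Gelfand width* $c_m(\mathcal P)$ is the smallest radius of a central section of codimension at most $m$. If $\mathcal P\cap\ker Q$ has radius less than $\gamma$, then $Q$ is $\gamma$-preserving on $\mathcal P$. Indeed, at margin $\gamma$ the differences between the closed convex hulls of the two classes lie in $2\mathcal P$ and have norm at least $2\gamma$. None of them is in $\ker Q$, so the compressed hulls are disjoint compact convex sets.

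**Theorem 3.** *Let $A$ be a standard Gaussian matrix with $M$ rows.*

1. *Let $\mathcal P$ be an origin-symmetric polytope with $N$ vertices. If $M\ge C(m\ln^2(2m)+\ln(2N/\varepsilon))$, then $\mathcal P\cap\ker A$ has radius at most $c_m(\mathcal P)$ with probability at least $1-\varepsilon$.*
2. *For infinitely many $m$ there is an origin-symmetric polytope $\mathcal P$ with at most $e^m$ vertices such that, for $M\le cm\ln m$, the radius of $\mathcal P\cap\ker A$ exceeds $c_m(\mathcal P)$ with probability at least $1-e^{-cm}$. Moreover, Theorem 2 holds for this single polytope with $m\ln m$ in place of $m\ln^2m$.*

Random sections of polytopes are therefore nearly optimal in any ambient dimension, but constant oversampling is not enough. The better section in part 2 is the kernel of an explicit zero-one matrix. For a single polytope our bounds differ by one logarithm, and we do not determine the exact order.

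The additive term $\ln N$ is also needed. Take the convex hull of a centered $s$-dimensional cube of radius $\gamma/2$ and a point of norm $3\gamma$ orthogonal to it. One row, in the direction of that point, is $\gamma$-preserving. Lemma 8 below shows that a Gaussian matrix needs $\Omega(s)=\Omega(\ln N)$ rows.

## 4 Comparison with nonlinear features for hard-SVM

If the competitor retains a quantified margin, we can allow it to be nonlinear and can drop all structural assumptions on the domain. Let $0<\tau\le1$. Call a map $\phi$ from $\mathcal D$ into the unit ball of $\mathbb R^m$ *$(\gamma,\tau)$-preserving* if it sends every finitely supported distribution of margin $\gamma$ to one of margin $\tau$. No continuity is required.

**Theorem 4.** *Suppose that $\mathcal D$ has a $(\gamma,\tau)$-preserving map into $\mathbb R^m$, and put $k=m\ln(e/\tau)$.*

1. *If $\mathcal D$ consists of $N$ points, then the conclusion of Theorem 1 holds under (1).*
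2. *For arbitrary $\mathcal D$, round each point to a nearest point of a maximal subset of $\mathcal D$ with mutual distances at least $2\gamma$. Then apply $A/\sqrt M$, where $A$ is $\kappa$-sub-Gaussian and $M\ge C\kappa^4(k\ln^2(2k)+\ln(2/\varepsilon))$. With probability at least $1-\varepsilon$, every distribution of margin $4\gamma$ is sent to one of margin $\gamma$.*

On the event (2), hard-SVM is almost surely feasible on compressed samples from any distribution of margin $\gamma$. The ratio of diameter to margin, which governs its margin-based generalization bounds, grows by a factor of at most $(1+\theta)/(1-\theta)$. Part 2 shows that a learned representation with $\tau$ polynomial in $1/m$ saves at most a factor $O(\ln^3m)$ in length over rounding and random projection, up to a constant factor in the margin.

## 5 Proofs

We use the following standard results.

* **(F1) Gaussian maxima and Dudley's bound [11].** For $N$ vectors $z$ of norm at most $R$, we have $\mathbb E\max|\langle g,z\rangle|\le R\sqrt{2\ln(2N)}$. If $T$ has diameter at most $R$ and, for each $j\ge0$, splits into $N_j$ sets of diameter at most $2^{-j}R$, then $\omega(T)\le CR\sum_j2^{-j}\sqrt{\ln N_j}$.
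* **(F2) Dual Sudakov inequality [17].** For a seminorm $p$, the ball $RB$ is covered by $\exp(C(R\,\mathbb Ep(g)/\delta)^2)$ balls of $p$-radius $\delta$.
* **(F3) Matrix deviation inequality [12].** Let $A$ be $\kappa$-sub-Gaussian with $M$ rows, and let $T\subset RB$ be symmetric. With probability at least $1-\varepsilon$,
$$\sup_{z\in T}\big|\|Az\|-\sqrt M\|z\|\big|\le C\kappa^2\big(\omega(T)+R\sqrt{\ln(2/\varepsilon)}\big).$$
* **(F4) Gordon's inequality [7].** Let $A$ be standard Gaussian with $M$ rows, and let $T\subset RB$ be compact. Then $\mathbb E\min_{\|v\|=1}\max_{z\in T}\langle v,Az\rangle\ge\omega(T)-R\sqrt M$.
* **(F5) Sign patterns [19, 20].** Any $L\ge1$ polynomials of degree at most $d\ge1$ in $t$ real variables realize at most $(CdL)^t$ patterns in $\{-,0,+\}^L$.

We also need three lemmas, which are proved in the appendix.

**Lemma 1 (Signs determine values on a convex set).** *Let $T\subset\mathbb R^2$ be compact and convex. Suppose that each $(\alpha,\beta)\in T$ has $\beta>0$ if $\alpha\ge\gamma$, and $\beta<0$ if $\alpha\le-\gamma$. Suppose also that the range of $\alpha$ on $T$ is $[-a_-,a_+]$, where $a_\pm\ge2\gamma$ and $|a_+-a_-|\le\gamma$. Then, for some $s\in\mathbb R$, the oscillation of $\alpha-s\beta$ on $T$ is at most $20\gamma$.*

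**Lemma 2 (Covering rescaled subspaces).** *Let $p_1,\dots,p_t$ be seminorms on a space $G$ of dimension at most $m$. Give $Y=\bigoplus_i G/\{p_i=0\}$ the norm $\max_ip_i(y_i)$. For $0<\delta<1$, the vectors of norm at most one of the form $(s_1v,\dots,s_tv)$, with $v\in G$ and $s\in\mathbb R^t$, are covered by $\exp(C_\delta(m+t\ln t))$ closed balls of radius $\delta$. Here $C_\delta$ depends only on $\delta$.*

**Lemma 3 (Exchange of scales).** *Let $U,V\subset\mathbb R^n$ be symmetric and convex, with $U$ bounded and $0$ interior to $V$. Then there is $S\subset U$ with*
$$|S|\le P(U\cap8V,V)\qquad\text{and}\qquad U\subset S+\tfrac12U+4V.$$

### 5.1 Proof of Proposition 1

Let $\mathcal D=\mathcal C_1\cup\dots\cup\mathcal C_t$, and fix points $x_i\in\mathcal C_i$. Let $p_i(u)$ be the oscillation of $\langle u,\cdot\rangle$ on $\mathcal C_i$. Let $G$ be the row space of the given matrix. Put
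$$\lambda=100\gamma,\qquad U=B\cap8\lambda K^\circ,\qquad \Theta=\gamma\mathbb Z\cap[-8\lambda,8\lambda].$$
The size of $\Theta$ is an absolute constant. For $u\in U$, the function $\bar u(x)=\langle u,x-x_1\rangle$ maps $\mathcal D$ into $[-8\lambda,8\lambda]$.

Fix $u\in U$ and $b\in\Theta$. There are $v_b\in G$ and $c_b\in\mathbb R$ such that $\langle v_b,\cdot\rangle+c_b$ is positive on $\mathcal D\cap\{\bar u\ge b+\gamma\}$ and negative on $\mathcal D\cap\{\bar u\le b-\gamma\}$. If one of these sets is empty, take a constant function. Otherwise, put atoms with the corresponding labels on countable dense subsets of the two sets. This distribution has margin $\gamma$, so it remains separable with a positive margin. The separation extends to both sets by continuity.

We claim that for each $i$ there are $b(i)\in\Theta$ and $s_i\in\mathbb R$ with
$$p_i(u-s_iv_{b(i)})\le20\gamma.\tag{3}$$
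If $p_i(u)<5\gamma$, take $s_i=0$. Otherwise choose $b=b(i)$ within $\gamma/2$ of the midpoint of the range of $\bar u$ on $\mathcal C_i$, and apply Lemma 1 to
$$T=\{(\bar u(x)-b,\ \langle v_b,x\rangle+c_b):x\in\mathcal C_i\}.$$

For $b\in\Theta$, let $y^b\in Y$ have $i$th component $s_iv_b$ if $b(i)=b$, and zero otherwise. It has the form considered in Lemma 2, and its norm is at most $8\lambda+20\gamma\le9\lambda$. By Lemma 2 with $\delta=1/900$, all such vectors lie in one fixed family of $\exp(C(m+t\ln t))$ balls of radius $\gamma$.

Assign to $u$ a record consisting of:

* the labels $b(1),\dots,b(t)$;
* for each $b\in\Theta$, a ball of the family that contains $y^b$;
* the integers $\lfloor\bar u(x_i)/\gamma\rfloor$ for $1\le i\le t$.

There are at most $\exp(C(m+t\ln t))$ records. Suppose that $u$ and $u'$ have the same record. By (3), $p_i(u-u')\le42\gamma$ for every $i$. Also $|\bar u(x_i)-\bar u'(x_i)|\le\gamma$. Hence $|\bar u-\bar u'|\le43\gamma$ on $\mathcal D$, and $u-u'\in86\gamma K^\circ\subset\lambda K^\circ$. So $P(U,\lambda K^\circ)$ is at most the number of records. $\blacksquare$

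### 5.2 Proof of Proposition 2

Put $\rho=32\lambda$. We first transfer the hypothesis from $K^\circ$ to $K$. We then build a rounding map on $\mathcal H$ whose error is approximately affine.

**Lemma 4.** *We have $P(K\cap8\rho B,\rho B)\le e^{Ck}$.*

*Proof.* Lemma 3 gives $S_0\subset B$ with $|S_0|\le e^k$ and $B\subset S_0+\frac12B+4\lambda K^\circ$. Put $p(z)=\max_{s\in S_0}|\langle s,z\rangle|$. For $z\in2K$, decomposing the unit vector in the direction of $z$ gives
$$\|z\|\le p(z)+\tfrac12\|z\|+8\lambda.$$
Points of $K$ at distance greater than $\rho$ therefore have $p$-distance greater than $\rho/4$. By (F1) and (F2), $8\rho B$ is covered by $e^{Ck}$ balls of $p$-radius $\rho/8$. $\blacksquare$

Replace $k$ by $Ck$, so that the bound in Lemma 4 reads $e^k$. It has two consequences.

First, let $T-T\subset2K$ and $\operatorname{diam}T\le\Delta$, where $\Delta\ge16\rho$. For $z_0\in T$, the set $(8\rho/\Delta)(T-z_0)$ lies in $K\cap8\rho B$. Hence $T$ splits into at most $e^k$ sets of diameter at most $\Delta/4$. Iterating, we obtain:
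$$\text{if }T-T\subset2K\text{ and }\operatorname{diam}T\le4^{j+1}\rho,\text{ then }T\text{ splits into at most }e^{kj}\text{ sets of diameter at most }4\rho.\tag{4}$$

Second, Lemma 3 gives $S\subset K$ with $|S|\le e^k$ and
$$K\subset S+\tfrac12K+4\rho B.\tag{5}$$
Iterating (5) gives $K\subset\Sigma+8\rho B$, where
$$\Sigma=\Big\{\sum_{i\ge0}2^{-i}s_i:s_i\in S\Big\}\subset2K.$$

Define
$$V=\{\alpha(\sigma_1-\sigma_3)+\beta(\sigma_2-\sigma_3):\sigma_1,\sigma_2,\sigma_3\in\Sigma,\ |\alpha|,|\beta|\le1\},\qquad Z=\sup_{v\in V\cap16\rho B}\langle g,v\rangle.$$
Since $V$ is symmetric and star-shaped,
$$|\langle g,v\rangle|\le Z\max\{1,\|v\|/(16\rho)\}\qquad\text{for }v\in V.\tag{6}$$

**Lemma 5.** *We have $\mathbb EZ\le C\rho\sqrt k$.*

*Proof.* Fix a representation of each element of $V\cap16\rho B$. For $j\ge0$, classify the elements by the first $j$ terms of $\sigma_1,\sigma_2,\sigma_3$, and by intervals of length $2^{-j}$ containing $\alpha$ and $\beta$. There are at most $e^{3kj}4^{j+1}$ classes.

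Elements of $\Sigma$ that share their first $j$ terms differ by a member of $2^{2-j}K$. Also $\Sigma-\Sigma\subset4K$. Each class $T$ therefore satisfies $T-T\subset24\cdot2^{-j}K$. The set $2^{j-4}T$ has differences in $2K$ and diameter at most $2^{j+1}\rho$. By (4), $T$ splits into at most $e^{kj}$ sets of diameter at most $2^{6-j}\rho$.

Now apply (F1) with $R=64\rho$ and $N_j\le e^{4kj}4^{j+1}$. $\blacksquare$

**Lemma 6 (Sparse random representation).** *Let $d=\lceil4k\rceil$. For every $x\in\mathcal H$ there is a random convex combination $\bar x$ of at most $d^3$ vertices, taking finitely many values, with $\mathbb E\bar x=x$ and $\mathbb E\|\bar x-x\|\le16\rho$.*

*Proof.* The set $K$ contains no centered $d$-dimensional ball of radius $16\rho$. Otherwise, let $K'$ be the projection of $K$ onto the span of that ball. By (5), $K'$ is covered by $e^k$ translates of $\frac34K'$. Comparing volumes gives $(4/3)^d\le e^k$, which is false.

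Next we find a subspace $E$ with $\dim E<d$ such that every point of $K$ is within $16\rho d$ of $E$. If $\dim K<d$, take the span of $K$. Otherwise choose $z_1,\dots,z_d\in K$ spanning a parallelepiped of maximal volume. Let $\delta_i$ be the distance from $z_i$ to the span $E_i$ of the others. By maximality, every point of $K$ is within $\delta_i$ of $E_i$. For $z$ in the span of the $z_i$, the coefficient of $z_i$ has absolute value at most $\|z\|/\delta_i$. Thus $K$ contains a centered $d$-dimensional ball of radius $\min_i\delta_i/d$. Some $\delta_i$ is therefore less than $16\rho d$, and we take $E=E_i$.

Consider the probability vectors on the vertices whose barycenter has the same projection onto $E$ as $x$. They form a polytope whose extreme points have at most $d$ nonzero entries. So $x=\mathbb Ex'$, where $x'$ is a random convex combination of at most $d$ vertices and $x'-x\perp E$. Since $x'-x\in K$, we have $\|x'-x\|\le16\rho d$. As in Maurey's sampling argument, let $\bar x$ be the average of $d^2$ independent copies of $x'$. Then $\mathbb E\|\bar x-x\|^2\le(16\rho)^2$. $\blacksquare$

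Fix $x_0\in\mathcal H$, and choose $q:\mathcal H\to x_0+\Sigma$ with $\|x-q(x)\|\le8\rho$. For fixed $g$, put
$$f(x)=\langle g,x-q(x)\rangle,$$
and let $F$ be the maximum of $|f|$ over the vertices. By (F1), $\mathbb EF\le8\rho\sqrt{2\ln(2N)}$.

Let $z=\alpha x+(1-\alpha)y$, with $x,y\in\mathcal H$ and $\alpha\in[0,1]$. The vector $\alpha q(x)+(1-\alpha)q(y)-q(z)$ lies in $V\cap16\rho B$. Hence
$$|f(z)-\alpha f(x)-(1-\alpha)f(y)|\le Z.$$
We now use the classical halving argument for approximately affine functions (see [4]). Splitting a convex combination into two halves and using induction gives $|f|\le F+jZ$ at every convex combination of at most $2^j$ vertices.

For general $x\in\mathcal H$, take $\bar x$ from Lemma 6. The vector $q(\bar x)-q(x)$ lies in $V$ and has norm at most $16\rho+\|\bar x-x\|$. By (6),
$$|f(x)-\mathbb E_{\bar x}f(\bar x)|=|\mathbb E_{\bar x}\langle g,q(\bar x)-q(x)\rangle|\le2Z.$$
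Thus $\sup_{\mathcal H}|f|\le F+(\lceil3\log_2d\rceil+2)Z$.

Finally, write $z\in K\cap\rho B$ as $x-y$ with $x,y\in\mathcal H$. Then $\|q(x)-q(y)\|\le17\rho$, and
$$\langle g,z\rangle=f(x)-f(y)+\langle g,q(x)-q(y)\rangle\le2\sup_{\mathcal H}|f|+2Z.$$
Take the supremum over $z$ and the expectation over $g$, and apply Lemma 5. $\blacksquare$

### 5.3 Proof of Theorem 1

Propositions 1 and 2 give
$$\omega(K\cap\gamma B)\le C\gamma\big(\sqrt k\ln(2k)+\sqrt{\ln(2N)}\big).$$
By (F3) and (1), with probability at least $1-\varepsilon$ we have $\big|\|Qz\|-\|z\|\big|\le\theta\gamma$ on $K\cap\gamma B$. For $z\in K$ with $\|z\|>\gamma$, apply this to $\gamma z/\|z\|\in K$. This proves (2).

Let $\mu$ have margin $\gamma'\ge\gamma$. We may assume that both labels occur. The closed convex hulls of the supports of the two classes are at distance at least $2\gamma'$, and their differences lie in $K$. By (2), their images are at distance at least $2(1-\theta)\gamma'$. The perpendicular bisector of a closest pair of points of the images has margin $(1-\theta)\gamma'$. $\blacksquare$

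### 5.4 Proof of Theorem 2

Both lower bounds use the same family of boxes. Each of $\ell$ scales contributes equally to the Gaussian width, while approximation errors form geometric series across the scales. The latter feature follows the idea behind Lifshits's treatment of critical summation operators [13].

For a large integer $\ell$, put
$$t=2^\ell,\qquad h=t^4,\qquad\gamma=3/\sqrt h,\qquad n_i=h2^{-i}\quad(1\le i\le\ell).$$
Let $J$ be a disjoint union of *levels* $J_1,\dots,J_\ell$ with $|J_i|=n_i$. Index coordinates by pairs $(r,j)\in[t]\times J$. Define
$$\mathcal C_r=\{x:\ |x_{rj}|\le1/n_i\text{ for all }i\text{ and }j\in J_i,\quad x_{r'j}=0\text{ for }r'\ne r\}.$$
These boxes have $t2^{|J|}\le2^h$ vertices in total. Their Minkowski average $\mathcal Z=\frac1t\sum_r\mathcal C_r$ is a box that satisfies
$$\omega(\mathcal Z)=\ell\sqrt{2/\pi},\qquad\max_{z\in\mathcal Z}\|z\|^2=\sum_{i=1}^\ell\frac1{tn_i}<\frac2h<\frac{\gamma^2}4.\tag{7}$$

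Add orthonormal coordinates $e_0,e_1,\dots,e_t$, and let
$$\mathcal D=\{3\gamma e_0\}\cup\bigcup_{r=1}^t(\gamma e_r+\mathcal C_r).$$

**Lemma 7 (A short matrix).** *Some matrix with $m=2h+t+1$ rows is $\gamma$-preserving on $\mathcal D$.*

*Proof.* Choose vectors $\Gamma_{rj}\in\mathbb R^{2h}$, any $2h$ of which are linearly independent, for example the columns of a Vandermonde matrix. There are finitely many index sets, so there is $\Lambda<\infty$ with the following property. Any values in $[-1,1]$ prescribed on at most $2h$ indices can be written as $\langle v,\Gamma_{rj}\rangle$, with a vector $v$ that satisfies $|\langle v,\Gamma_{rj}\rangle|\le\Lambda$ at all indices.

Fix $0<\eta<1$ with $\eta\Lambda\ell\le\gamma/4$. The matrix keeps the $t+1$ added coordinates and also computes
$$Lx=\sum_{r=1}^t\sum_{i=1}^\ell\sum_{j\in J_i}\eta^{-i}x_{rj}\Gamma_{rj}.$$

Let $(u,b)$, with $\|u\|=1$, witness margin $\gamma$. Put $a_r=\sum_ju_{rj}^2$. Call level $i$ *active* in box $r$ if $2^ia_r\ge1$. Let $i_r$ be the least active level, or $\ell+1$ if there is none. The number of active coordinates is
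$$\sum_r\ \sum_{i:\,2^{-i}\le a_r}h2^{-i}\le2h\sum_ra_r\le2h.$$
By the Cauchy–Schwarz inequality, the inactive coordinates of a point of $\mathcal C_r$ contribute to $\langle u,x\rangle$ at most
$$\Big(a_r\sum_{i<i_r}2^i/h\Big)^{1/2}\le\sqrt{2/h}<\gamma/2$$
in absolute value.

Choose $v$ as above with $\langle v,\Gamma_{rj}\rangle=\eta^{i-i_r}u_{rj}$ at every active coordinate $(r,j)$, $j\in J_i$. On $\mathcal C_r$, the function $\eta^{i_r}\langle v,Lx\rangle$ has the same active coefficients as $u$. Its inactive coordinates contribute at most $\Lambda\sum_{i<i_r}\eta^{i_r-i}\le\gamma/4$ in absolute value. Therefore
$$|\eta^{i_r}\langle v,Lx\rangle-\langle u,x\rangle|\le3\gamma/4\qquad\text{on }\mathcal C_r.$$

The added coordinates let us add a separate constant on each piece of $\mathcal D$. Add $\eta^{-i_r}(\langle u,\gamma e_r\rangle+b)$ on the $r$th box, and $\langle u,3\gamma e_0\rangle+b$ at the isolated point. The result is a linear function of the compressed data. On each piece, it equals a factor of at least one times a function within $3\gamma/4$ of $\langle u,x\rangle+b$. Its product with the label is thus at least $\gamma/4$ almost surely. $\blacksquare$

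**Lemma 8 (Masking).** *Let $\mathcal Z\subset\frac\gamma2B$ be compact and convex, and let $\|y\|\le4\gamma$. Put $M_0=\lfloor\omega(\mathcal Z)^2/(81\gamma^2)\rfloor$. A uniformly random subspace of codimension $M_0$ meets $y-\mathcal Z$ with probability at least $1-2e^{-M_0/2}$.*

*Proof.* We may assume $M_0\ge1$. Realize the subspace as the kernel of a standard Gaussian matrix $A$ with $M_0$ rows. The min-max in (F4) is a $(\gamma/2)$-Lipschitz function of $A$. By Gaussian concentration, with probability at least $1-e^{-M_0/2}$ the convex set $A\mathcal Z$ contains the centered ball of radius
$$\omega(\mathcal Z)-\gamma\sqrt{M_0}\ge8\gamma\sqrt{M_0}.$$
Also $\|Ay\|\le8\gamma\sqrt{M_0}$ with probability at least $1-e^{-M_0/2}$. On both events, $Ay\in A\mathcal Z$. $\blacksquare$

Let $\mu$ put positive mass on each vertex of the boxes of $\mathcal D$, with label $+1$, and on $3\gamma e_0$, with label $-1$. The coordinate $e_0$ shows that $\mu$ has margin $\gamma$. The convex hull of the positive class contains $o+\mathcal Z$, where $o=\frac\gamma t\sum_{r\ge1}e_r$. Put $y=3\gamma e_0-o$, so that $\|y\|\le4\gamma$. Any matrix whose kernel meets $y-\mathcal Z$ destroys the separability of $\mu$. By (7),
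$$M_0\ge c\ell^2h\ge c'm\ln^2m.$$

Let $A$ be any random matrix with at most $M_0$ rows, and let $O$ be an independent uniformly random rotation. Given $A$, the kernel of $AO$ contains a uniformly random subspace of codimension $M_0$. By Lemma 8 and Fubini's theorem, there is a fixed $O$ such that $\mu$ remains separable under $AO$ with probability at most $2e^{-M_0/2}\le e^{-cm}$. This proves property 3. Property 2 is Lemma 7, and property 1 holds by construction. $\blacksquare$

### 5.5 Proof of Theorem 3

For part 1, suppose first that $c_m(\mathcal P)>0$. Apply Theorem 1 with $t=1$, $\theta=1/2$ and $\gamma=2c_m(\mathcal P)$. By (2), every $z\in2\mathcal P\cap\ker A$ has $\|z\|\le\gamma/2$, which suffices. If $c_m(\mathcal P)=0$, then $\dim\mathcal P\le m$ and the random section is almost surely $\{0\}$.

For part 2, keep the parameters of Section 5.4, without the added coordinates, and let $\mathcal P=\operatorname{conv}\bigcup_r\mathcal C_r$. For each $x\in\mathcal P$ there is a probability vector $(p_r)$ with
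$$|x_{rj}|\le p_r/n_i\qquad(j\in J_i).$$
For each $j$, we apply a Count-Min sketch [5] with three hash functions to the vector $(x_{rj})_r$. The weights $p_r$ are common to all $j$, so averaging over $j$ can replace random hashing.

**Lemma 9 (An explicit section).** *There is a zero-one matrix $Q_0$ with $m=3\ell h$ rows such that $\|x\|^2\le8/h<\gamma^2$ on $\mathcal P\cap\ker Q_0$.*

*Proof.* Identify $[t]$ with the field $\mathbb F_{2^\ell}$, and fix surjective $\mathbb F_2$-linear maps $\pi_i:\mathbb F_{2^\ell}\to\mathbb F_2^i$. Assign a triple $(\xi_1,\xi_2,\xi_3)$ of field elements to each $j\in J_i$, using all triples equally often. This is possible because $t^3$ divides $n_i$. For each $j\in J_i$, each $d\in\{1,2,3\}$ and each $\beta\in\mathbb F_2^i$, include the measurement
$$\sum_{r:\ \pi_i(\xi_dr)=\beta}x_{rj}.$$
There are $3\sum_in_i2^i=3\ell h$ measurements.

Let $x\in\mathcal P\cap\ker Q_0$, and fix $r$ and $i$. For $j\in J_i$, put
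$$Y_d=\sum_{r'\ne r:\ \pi_i(\xi_d(r'-r))=0}p_{r'}.$$
Since the measurements vanish, $n_i|x_{rj}|\le\min\{p_r,Y_1,Y_2,Y_3\}$. When $j$ is uniform in $J_i$, the variables $Y_1,Y_2,Y_3$ are independent, and each has mean at most $2^{-i}$. Moreover,
$$\min_dY_d^2\le4^{-i}+2^iY_1Y_2Y_3.$$
The average of $n_i^2x_{rj}^2$ over $J_i$ is therefore at most $\min\{p_r^2,2\cdot4^{-i}\}$. Summing over $r$ and $i$ gives
$$\|x\|^2\le\frac2h\sum_{r:\,p_r>0}p_r\sum_{i=1}^\ell\min\Big\{2^ip_r,\frac1{2^ip_r}\Big\}\le\frac8h.\qquad\blacksquare$$

Thus $c_m(\mathcal P)<\gamma$, and $Q_0$ is $\gamma$-preserving on $\mathcal P$. The vertices of the boxes have squared norm at least $2^\ell/h$. For $\ell\ge7$, the polytope $\mathcal P$ therefore contains a point $y$ of norm $3\gamma$. It also contains $\mathcal Z$.

Apply Lemma 8, where now $M_0\ge c\ell^2h\ge c'm\ln m$. With probability at least $1-e^{-cm}$, the kernel of a Gaussian matrix with at most $M_0$ rows contains $y-z$ for some $z\in\mathcal Z$. The point $(y-z)/2$ lies in $\mathcal P$ and has norm greater than $\gamma$. This proves the claim about the radius.

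Finally, label the vertices of $\mathcal Z$ by $+1$ and the point $y$ by $-1$. This gives a distribution on $\mathcal P\times\{\pm1\}$ of margin $\gamma$, to which the rotation argument of Section 5.4 applies unchanged. $\blacksquare$

### 5.6 Proof of Theorem 4

Let $\mathcal D$ be finite, fix $x_1\in\mathcal D$, and define $\lambda$, $U$, $\Theta$ and $\bar u$ as in Section 5.1. For $u\in U$ and $b\in\Theta$, there are $v\in\mathbb R^m$ and $a\in\mathbb R$ such that $\langle v,\phi(x)\rangle+a$ is at least $\tau$ where $\bar u\ge b+\gamma$, and at most $-\tau$ where $\bar u\le b-\gamma$. We can take $\max\{\|v\|,|a|\}\le1$. This is automatic if both sets are nonempty, and otherwise we use $v=0$ and $a=\pm1$.

Round $(v,a)$ to a $\tau/3$-net in this norm, of size at most $(1+6/\tau)^{m+1}$. Rounding preserves the signs on both sets. Assign to $u$ the record of these net points, one for each $b\in\Theta$. There are at most $e^{Ck}$ records.

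If $\bar u(x)-\bar u'(x)\ge3\gamma$ at some $x\in\mathcal D$, then some $b\in\Theta$ satisfies $\bar u'(x)+\gamma\le b\le\bar u(x)-\gamma$, and the records differ. Equal records thus imply $u-u'\in6\gamma K^\circ$. So $\mathcal D$ has local complexity at most $Ck$ at scale $100\gamma$. Proposition 2 and the argument of Section 5.3 give part 1.

For part 2, any two points of the chosen subset can be separated with margin $\gamma$, so their images under $\phi$ are at distance at least $2\tau$. By a volume comparison, the subset has at most $(1+1/\tau)^m\le e^k$ points. Rounding moves each point by less than $2\gamma$, so a distribution of margin $4\gamma$ keeps margin $2\gamma$. Apply part 1 to the subset with $\theta=1/2$. $\blacksquare$

## A Appendix

### A.1 Proof of Lemma 1

The range of $\beta$ on $T$ is an interval $[-b_-,b_+]$ with $b_\pm>0$. Choose points $(\alpha_1,b_+)$ and $(-a_-,-\beta_1)$ of $T$. Then $0<\beta_1\le b_-$. The segment between them meets the line $\beta=0$ at
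$$\alpha=\frac{\alpha_1\beta_1-a_-b_+}{\beta_1+b_+},$$
and this value must exceed $-\gamma$. Hence
$$b_+(a_--\gamma)<\beta_1(\alpha_1+\gamma)\le b_-(a_-+2\gamma).$$
Since $a_-\ge2\gamma$, we get $b_+\le4b_-$. By symmetry, $b_-\le4b_+$.

The length of the horizontal chord of $T$ at height $\beta$ is a nonnegative concave function on $[-b_-,b_+]$. It is at most $2\gamma$ at $\beta=0$. For any height $\beta$, zero is a convex combination of $\beta$ and the opposite endpoint, with weight at least $1/5$ on $\beta$. So every horizontal chord has length at most $10\gamma$.

Let $\alpha=s\beta+s_0$ be the line through a highest and a lowest point of $T$. It meets every horizontal chord. Therefore $|\alpha-s\beta-s_0|\le10\gamma$ on $T$. $\blacksquare$

### A.2 Proof of Lemma 2

Let $D=\dim Y\le mt$. We may assume $D\ge1$. A finite union of closed balls is closed, so it suffices to treat the case in which every $s_i$ is nonzero. The subspaces $Y_s=\{(s_iv)_i:v\in G\}$ then have a common dimension $m'\le m$.

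By John's theorem, $Y$ has a Euclidean norm with $|y|\le\|y\|\le\sqrt D\,|y|$. In orthonormal coordinates, $Y_s$ is the column space of a full-rank $D\times m'$ matrix $W(s)$ whose entries are linear in $s$. The orthogonal projection onto $Y_s$ is
$$\Pi_s=W(W^{\mathsf T}W)^{-1}W^{\mathsf T}.$$
Its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $2m$, with the common positive denominator $\det(W^{\mathsf T}W)$.

Put $\eta=\delta/(2D^{3/2})$, and compare each entry of $\Pi_s$ with each number in $\eta\mathbb Z\cap[-1,1]$. By (F5), these comparisons divide the vectors $s$ into at most $(Cmt/\delta)^{Ct}$ classes. Choose a representative $s'$ in each class. For $s$ in that class, the entries of $\Pi_s-\Pi_{s'}$ have absolute value at most $\eta$. Every $y\in Y_s$ with $\|y\|\le1$ thus satisfies
$$\|y-\Pi_{s'}y\|\le\sqrt D\cdot D\eta=\delta/2.$$
The ball of radius $2$ in $Y_{s'}$ is covered by $(1+8/\delta)^m$ balls of radius $\delta/2$. Hence $(Cmt/\delta)^{Ct}(1+8/\delta)^m$ balls of radius $\delta$ suffice. The stated bound follows from $t\ln m\le t\ln t+m$. $\blacksquare$

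### A.3 Proof of Lemma 3

We multiply two packings, as in [1, Lemma 10]. Choose $S\subset U$ maximal with pairwise differences outside $\frac12U+4V$. Choose $T\subset U$ maximal with pairwise differences outside $16V$. Both sets are finite, and maximality gives
$$U\subset S+\tfrac12U+4V,\qquad U\subset T+16V.$$

The $|S||T|$ points $s/2+z/8$, with $s\in S$ and $z\in T$, lie in $U$. Their pairwise differences lie outside $2V$. To see this, suppose that $(s-s')+(z-z')/4\in4V$. Then $s-s'\in\frac12U+4V$, so $s=s'$. It follows that $z-z'\in16V$, so $z=z'$.

Some translate $z_0+16V$, with $z_0\in T$, contains at least $|S|$ of these points. Subtracting $z_0$ and dividing by two gives $|S|$ points of $U\cap8V$ with pairwise differences outside $V$. Hence $|S|\le P(U\cap8V,V)$. $\blacksquare$
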